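\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{The $n$-Letter Outer Bound for the Multi-Terminal Rate-Distortion
Region: Computability and Collapse at Low Distortions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kang and Ulukus refined the outer bound of Tung and Housewright by imposing
on the test channel either an $n$-letter Markov chain or spectral conditions
implied by that chain. We ask when these restrictions remove any rate pairs.
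We first show that, for dependent finite sources, the bounds are unchanged if
the reconstructions may be generated by an observer of both sources. It
follows that the $n$-letter bound, although a union over all $n$, is
computable to any accuracy for rational data and positive distortions. We
then show that, for every finite source and all distortion measures for which
zero distortion means lossless recovery, the $n$-letter bound equals the
Tung--Housewright bound at all sufficiently small positive distortions, and
has a single-letter form there. For dependent full-support sources at a small
Hamming distortion $D$, its sum rate is the centralized one, which no
distributed code attains and which the bound cannot reach with fewer than
order $\log(1/D)$ letters. Finally, we give binary sources for which the
spectral conditions strictly shrink the region and the $n$-letter chain
strictly shrinks it again. All regions are taken closed.
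\end{abstract}

\section{The Multi-Terminal Rate-Distortion Problem and Its Outer Bounds}
Most work on lossy coding with two separate encoders starts from the inner
and outer bounds of Tung \cite{Tung} and Housewright \cite{House} (see also
\cite{Berger}). Wagner and Anantharam \cite{WA} improved the outer bound by
introducing a hidden source, and Chen, Sun and Xu \cite{CSX} recently showed
that this improvement meets the inner bound at low distortions, for
full-support sources and distortion measures vanishing exactly on the
diagonal. Kang and Ulukus \cite{KU06,KU11} took a different route. They kept
the rate expressions and reduced the set of admissible test channels.

Let $(U_i,V_i)$ be i.i.d.\ copies of $(U,V)\sim p(u,v)$, on finite alphabets
$\cU,\cV$ with positive marginals. One encoder observes $U^n$, the other
observes $V^n$, and a decoder receiving both messages reconstructs both
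sequences. The reconstruction alphabets are finite. The distortion measures
$d_1(u,\hat u)$ and $d_2(v,\hat v)$ are finite and nonnegative, and every
source letter has a reconstruction of distortion zero. We write $\cR(\bD)$
for the closed set of rate pairs $\bR=(R_1,R_2)$ achievable with average
distortions $\bD=(D_1,D_2)$. Throughout, $D_1,D_2>0$, logarithms are natural,
and auxiliary random variables have finite alphabets of unrestricted size.

The maximal correlation $\rho(X;Y)$ is the supremum of the correlation
coefficient of $f(X)$ and $g(Y)$. It equals the second singular value
$\lambda_2(\tilde P_{XY})$ used in \cite{KU06}. Put $\rho\triangleq\rho(U;V)$,
so that $\rho>0$ exactly when the sources are dependent. We consider the
following sets of test channels $p(x_1,x_2|u,v)$:
\begin{align*}
\cS_{out,1}&\triangleq\{X_1\to U\to V\ \text{ and }\ U\to V\to X_2\}\\
\cS^{(n)}&\triangleq\{X_1\to U^n\to V^n\to X_2,\ \text{ with }(U,V)=(U_1,V_1)\}\\
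\cS_{out,2}&\triangleq\textstyle\bigcup_{n\ge1}\cS^{(n)}\\
\cS_{out,3}&\triangleq\{\rho(X_1;X_2),\ \rho(X_1;X_2|u),\ \rho(X_1;X_2|v),\
\rho(X_1;X_2|u,v)\le\rho\ \text{ for all }u,v\}
\end{align*}
and $\cS_{out,1\cap3}\triangleq\cS_{out,1}\cap\cS_{out,3}$. Conditioning is
always on events of positive probability.

For a set $\cS$, let $\mathcal F(\cS,\bD)$ consist of all $\bR$ for which
there are a variable $Q$ independent of the sources, a test channel in $\cS$
for each value of $Q$, and functions $\hat U,\hat V$ of $(X_1,X_2,Q)$ with
distortions at most $\bD$, such that
\begin{equation}
R_1\ge I(U,V;X_1|X_2,Q),\quad R_2\ge I(U,V;X_2|X_1,Q),\quad
R_1+R_2\ge I(U,V;X_1,X_2|Q)
\end{equation}
We denote the closures of $\mathcal F(\cS^{(n)},\bD)$,
$\mathcal F(\cS_{out,2},\bD)$, etc., by $\cR^{(n)}(\bD)$, $\cR_{out,2}(\bD)$,
etc. In this notation the earlier results read as follows.

\begin{Theo}[\cite{Tung,House,KU06}]\label{known}
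$\cS_{out,2}\subseteq\cS_{out,1\cap3}$, and
\begin{equation}
\cR^{(1)}(\bD)\subseteq\cR(\bD)\subseteq\cR_{out,2}(\bD)\subseteq
\cR_{out,1\cap3}(\bD)\subseteq\cR_{out,1}(\bD)
\end{equation}
\end{Theo}

The two ends of the chain are the Tung--Housewright (or Berger--Tung) bounds.
We call $\cR_{out,2}$ the $n$-letter bound and $\cR_{out,1\cap3}$ the spectral
bound. The spectral conditions were introduced because the $n$-letter bound
appeared impossible to evaluate. It is shown in \cite{KU06} that they exclude
some test channels of $\cS_{out,1}$. However, an excluded channel may have an
admissible substitute with the same rates. \emph{When does reducing the set
of test channels reduce the region?} We know of no earlier work that
addresses this for these bounds.

A vector notation will be convenient. For $\cS\subseteq\cS_{out,1}$, write
\begin{equation}\label{Is}
I\triangleq I(U,V;X_1,X_2|Q),\qquad I_1\triangleq I(U;X_1|Q),\qquad
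I_2\triangleq I(V;X_2|Q)
\end{equation}
The three rate constraints are then $I-I_2$, $I-I_1$ and $I$. Let $\cK(\cS)$
be the closure of the set of vectors that dominate some
\begin{equation}
\mathbf r=(I-I_2,\ I-I_1,\ I,\ Ed_1,\ Ed_2)
\end{equation}
It is convex because of $Q$. Each of our sets contains the lossless channel
$X_1=U$, $X_2=V$. Giving this channel time-sharing weight
$\epsilon/\min_jD_j$ removes an excess distortion $\epsilon\le\min_jD_j$ and
raises each rate constraint by at most
\begin{equation}\label{mix}
\epsilon H(U,V)/\min_jD_j
\end{equation}
Hence $\bR$ lies in the closure of $\mathcal F(\cS,\bD)$ if and only if
$(R_1,R_2,R_1+R_2,D_1,D_2)\in\cK(\cS)$.

In the next section we show that, for dependent sources, none of the three
outer bounds prevents the encoders from cooperating in forming the
reconstructions, and we deduce that the $n$-letter bound is computable.
Section~\ref{low} shows that the three bounds coincide at low distortions
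when zero distortion means lossless recovery. Section~\ref{sep} gives a
source for which they are all different.

\section{An Equivalent Form of the $n$-Letter Bound}
We begin by reducing the four spectral conditions to one. The quantity that
remains is the maximal correlation of a no-signaling box studied by Beigi and
Gohari \cite{BG}, and the argument is the usual one for tensorization
\cite{Wit}.

\begin{Lem}\label{one}
A test channel in $\cS_{out,1}$ lies in $\cS_{out,3}$ if
$\rho(X_1;X_2|u,v)\le\rho$ for all $u,v$.
\end{Lem}
\begin{proof}
Let $f=f(X_1)$ and $g=g(X_2)$. By the two Markov chains and Cauchy--Schwarz,
\begin{align*}
\Cov(f,g)&=\Cov(E[f|U],E[g|V])+E\,\Cov(f,g|U,V)\\
&\le\rho\sqrt{\Var E[f|U]\ \Var E[g|V]}
+\rho\sqrt{E\Var(f|U)\ E\Var(g|V)}\ \le\ \rho\sqrt{\Var f\ \Var g}
\end{align*}
The same computation applies given $U=u$ or given $V=v$. In those cases the
first covariance is zero.
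\end{proof}

The next lemma says that any dependence, however weak, lets two terminals
disclose a function of their inputs and nothing else. With perfectly shared
randomness this is the private simultaneous messages model of Feige, Kilian
and Naor \cite{FKN}. Noisy shared randomness was studied, without a privacy
requirement, in \cite{BGI,CGMS}. The pair of signs in the proof is a noisy
version of the nonlocal-box encoding of a function \cite{vanDam}.

\begin{Lem}\label{psm}
Let $U,V$ be dependent, let $\tau:\mathcal A\times\mathcal B\to\mathcal O$ be
a map between finite sets, and let $\epsilon>0$. There are an integer $m$ and
messages $M_1$ and $M_2$, generated with private randomness from $(a,U^m)$
and $(b,V^m)$ respectively, such that for all inputs $(a,b)$:
\begin{enumerate}
\item each of $M_1$ and $M_2$ is uniformly distributed;
\item the law of $(M_1,M_2)$ depends on $(a,b)$ only through $\tau(a,b)$;
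\item a fixed function of $(M_1,M_2)$ equals $\tau(a,b)$ with probability at
least $1-\epsilon$.
\end{enumerate}
\end{Lem}
\begin{proof}
Choose zero-mean functions $\phi(U),\psi(V)$ with values in $[-1,1]$ and
$\kappa\triangleq E\phi(U)\psi(V)>0$. For $o\in\mathcal O$, let
$\chi_o(a,b)=1$ if $\tau(a,b)=o$, and $\chi_o(a,b)=-1$ otherwise. Take fresh
source pairs $(U_{a'},V_{a'})$ indexed by $a'\in\mathcal A$. The two terminals
draw random signs with respective conditional means
\begin{equation}
\phi(U_a)\qquad\text{and}\qquad
\frac1{|\mathcal A|}\sum_{a'\in\mathcal A}\chi_o(a',b)\,\psi(V_{a'})
\end{equation}
Each sign has mean zero, and their product has mean
$\kappa\chi_o(a,b)/|\mathcal A|$. These three means determine their joint law.

Repeat this independently $N$ times for every $o$, and let $M_j$ list the
signs of terminal $j$. Then 1) and 2) hold. By Hoeffding's inequality,
majority votes on the products recover all $\chi_o(a,b)$ except with
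probability at most $|\mathcal O|\exp(-N\kappa^2/2|\mathcal A|^2)$.
\end{proof}

Common randomness hidden from the decoder is known to make $\cR_{out,1}$
loose \cite{WA}, and it is what the spectral conditions are meant to exclude.
The following theorem shows that the unused source letters can take its place
in forming the reconstructions.

\begin{Theo}\label{free}
Let $U,V$ be dependent, and let $\cS$ be $\cS_{out,1}$, $\cS_{out,1\cap3}$ or
$\cS_{out,2}$. Generate $(X_1,X_2)$ by a test channel in $\cS$, and
$(\hat U,\hat V)$ by an \emph{arbitrary} channel
$p(\hat u,\hat v|u,v,x_1,x_2)$. Put
$I^+\triangleq I(U,V;X_1,X_2,\hat U,\hat V)$. Then
\begin{equation}\label{ext}
\big(I^+-I(V;X_2),\ I^+-I(U;X_1),\ I^+,\ Ed_1,\ Ed_2\big)\in\cK(\cS)
\end{equation}
Consequently, $\cK(\cS)$ is the closed convex hull of the vectors dominating
those in (\ref{ext}).
\end{Theo}
\begin{proof}
A finite channel is a mixture of deterministic maps. So we may write
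$(\hat U,\hat V)=\tau(a,b)$ with $a=(U,X_1,\Omega)$ and $b=(V,X_2)$, where
$\Omega$ is a finite random variable drawn privately by the first terminal.
Apply Lemma~\ref{psm} to $\tau$, using $m$ source pairs independent of all
the preceding variables, and set $X_j'=(X_j,M_j)$.

The new test channel belongs to $\cS$. For $\cS_{out,2}$, this is immediate
from the construction. By property 1), each $M_j$ is independent of
$(U,V,X_1,X_2)$, so the two short Markov chains are preserved. This settles
$\cS_{out,1}$. For $\cS_{out,1\cap3}$, condition on $(U,V)=(u,v)$. Then
$X_1'$ and $X_2'$ are obtained by separate processing of $X_1$ and $X_2$
together with the $m$ new pairs. The maximal correlation of a collection of
independent pairs is the largest of the individual ones \cite{Wit}, and
separate processing does not increase it. Thus
$\rho(X_1';X_2'|u,v)\le\rho$, and Lemma~\ref{one} applies.

Property 1) also gives $I(U;X_1')=I(U;X_1)$ and $I(V;X_2')=I(V;X_2)$.
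Property 2) gives the chain $(U,V,X_1,X_2)\to(\hat U,\hat V)\to(M_1,M_2)$,
so $I(U,V;X_1',X_2')\le I^+$. By property 3), a function of $(X_1',X_2')$ has
distortions within $O(\epsilon)$ of $(Ed_1,Ed_2)$. Letting $\epsilon\to0$
proves (\ref{ext}). The last assertion follows because deterministic
reconstructions are a special case.
\end{proof}

The auxiliary variables therefore need not carry the reconstructions, and we
may quantize them. Once their alphabets are bounded, the following result
bounds $n$. A computable bound of this kind is due to De, Mossel and Neeman;
we use the form proved by Ghazi, Kamath and Raghavendra.

\begin{Theo}[{\cite{DMN}, \cite[Theorem 1.5]{GKR}}]\label{nis}
Let $\rho<1$, $k\ge2$ and $\delta>0$. There is a computable $n_0(p,k,\delta)$
such that, for every $N$, the law of any pair of $k$-valued variables with
$A\to U^N\to V^N\to B$ is within total variation $\delta$ of the law of a
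pair with $A'\to U^{n_0}\to V^{n_0}\to B'$.
\end{Theo}

The conclusion also holds when $\rho=1$. In that case $U$ and $V$ have a
nonconstant common function \cite{Wit}. The largest atom of $n_0$ samples of
this function decays geometrically, so both terminals can use them to
approximate any prescribed law on $k^2$ points.

\begin{Theo}\label{comp}
There is an algorithm which, given a rational dependent source, rational
distortion measures, rational $D_1,D_2>0$ and a rational accuracy, outputs a
polyhedron within that Hausdorff distance of $\cR_{out,2}(\bD)$.
\end{Theo}
\begin{proof}
Fix a small $\epsilon>0$. Divide the probability simplices on $\cU$ and $\cV$
into at most $k$ convex cells each, so that entropy varies by at most
$\epsilon$ on every cell. Such a $k$ is computable. Consider a test channel
in some $\cS^{(N)}$, with reconstructions and with vector $\mathbf r$ (here
$Q$ is constant). Let $Y_1$ be the cell containing $P_{U|X_1}$, and let $Y_2$
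be the cell containing $P_{V|X_2}$. Since $P_{U|Y_1}$ lies in the same cell
as $P_{U|X_1}$, and likewise for $V$,
\begin{equation*}
I(U;Y_1)\ge I_1-\epsilon,\qquad I(V;Y_2)\ge I_2-\epsilon,\qquad
I(U,V;Y_1,Y_2,\hat U,\hat V)\le I
\end{equation*}
Thus the vector (\ref{ext}) of $(Y_1,Y_2,\hat U,\hat V)$ is at most
$\mathbf r+\epsilon\mathbf 1$.

The first terminal can generate $Y_1$ by drawing, from $U_2,\dots,U_N$, a
table $A=(A_u)_{u\in\cU}$ of outputs, one for each possible first letter, and
then reading $Y_1=A_{U_1}$. The second terminal uses a table $B$ in the same
way. The tables are independent of $(U_1,V_1)$ and take at most
$k^{\max(|\cU|,|\cV|)}$ values each. Replace them by the tables $A',B'$ of
Theorem~\ref{nis}, and keep the channel $p(\hat u,\hat v|u,v,y_1,y_2)$,
defined arbitrarily on null events. The joint law of
$(U,V,Y_1,Y_2,\hat U,\hat V)$ moves by at most $\delta$. All its alphabets
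are bounded, so for a computable $\delta$ each coordinate of (\ref{ext})
moves by at most $\epsilon$.

Let $\mathcal E$ be the set of vectors (\ref{ext}) obtained from
$\cS^{(n_0+1)}$ with $k$-valued auxiliaries. We have shown that every
$\mathbf r+2\epsilon\mathbf 1$ dominates a point of $\mathcal E$, while
$\mathcal E\subseteq\cK(\cS_{out,2})$ by Theorem~\ref{free}. The set
$\mathcal E$ is the image of a finite product of simplices under a map with a
computable modulus of continuity. A grid search therefore yields a rational
polyhedron $\cK'$, closed under domination, within $3\epsilon$ of
$\cK(\cS_{out,2})$ in the maximum norm. The set of $\bR\ge0$ with
$(R_1,R_2,R_1+R_2,D_1,D_2)+3\epsilon\mathbf 1\in\cK'$ contains
$\cR_{out,2}(\bD)$. By (\ref{mix}), it lies within
$6\epsilon\,(1+H(U,V)/\min_jD_j)$ of that region.
\end{proof}

\section{A Single-letter Form at Low Distortions}\label{low}
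Let $\cG_1(\bD)$ be the set of $\bR\ge0$ for which there exist
$(Y,\hat U,\hat V)$ with $U\to V\to Y$ and distortions at most $\bD$, such
that
\begin{equation}\label{G1}
R_1\ge I(U,V;\hat U,\hat V|Y),\qquad R_1+R_2\ge I(U,V;Y,\hat U,\hat V)
\end{equation}
Define $\cG_2(\bD)$ by exchanging the roles of the two terminals. These
expressions describe coding when one of the encoders is given both sources
(cf.\ Kaspi and Berger \cite{KB}), although we do not use that fact. By the
support lemma \cite{CK}, we may take $|\mathcal Y|\le|\cV|+3$, preserving
$P_V$, $H(V|Y)$, $I(U,V;\hat U,\hat V|Y)$ and the two distortions. Hence both
sets are closed. Choosing $Y=(X_2,Q)$ for $\cG_1$ and $Y=(X_1,Q)$ for $\cG_2$
gives
\begin{equation}\label{easy}
\cR_{out,1}(\bD)\subseteq\cG_1(\bD)\cap\cG_2(\bD)
\end{equation}

To go in the opposite direction, we need a \emph{sufficient} condition for
the $n$-letter Markov chain. The condition below permits strong dependence
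between $X_1$ and $X_2$ on rare values of $X_2$, and it is uniform in the
alphabet of $X_2$.

\begin{Lem}\label{suff}
Let $U,V$ be dependent, and let $W(x_1|u)$ be a channel with all entries at
least $\eta>0$. There are $\epsilon>0$ and $m$, depending only on $p$, $W$
and $\eta$, such that $\cS^{(m+1)}$ contains every test channel in
$\cS_{out,1}$ satisfying
\begin{equation}\label{cond}
p(x_1|u)=W(x_1|u),\qquad p(x_1|u,v,x_2)\ge\eta,\qquad
E\big\|p(\cdot|U,V,X_2)-W(\cdot|U)\big\|_1\le\epsilon
\end{equation}
\end{Lem}
\begin{proof}
We first fix the rule of the first terminal. Choose $v_0$ with
$P_{U|v_0}\ne P_U$. By the law of large numbers, there are sets
$E_\ell\subseteq\cU^\ell$ with $P_U^\ell(E_\ell)\to0$ and
$P_{U|v_0}^\ell(E_\ell)\to1$. Take $m=\ell|\cU||\mathcal X_1|$ extra source
pairs $(\mathbf U,\mathbf V)$, divided into blocks of length $\ell$ labeled
by $(u,x)\in\cU\times\mathcal X_1$.

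When $U=u$, the terminal inspects the blocks $(u,\cdot)$ of $\mathbf U$. If
block $(u,x)$ is the only one of them in $E_\ell$, it outputs $x$. This event
has a probability $\zeta$ that does not depend on $x$ and tends to zero. If
no such $x$ exists, the terminal draws its output from
$(W(\cdot|u)-\zeta)/(1-|\mathcal X_1|\zeta)$, which is a distribution for
large $\ell$. The resulting channel from $U$ to $X_1$ is exactly $W$.

Let $P$ be the law of $\mathbf V$, and let
$\Pi_{\bv}(x|u)\triangleq\Pr(X_1=x|U=u,\mathbf V=\bv)$, so that
$\sum_{\bv}P(\bv)\Pi_{\bv}=W$. We claim that, for large $\ell$,
\begin{equation}\label{hull}
\text{every channel with all entries at least $\eta/2$ is a convex
combination of the $\Pi_{\bv}$.}
\end{equation}
Different rows of $\Pi_{\bv}$ depend on disjoint parts of $\bv$, so it is
enough to treat one row $u$. Given that block $(u,x)$ of $\mathbf V$ is
constantly $v_0$, the output is $x$ with probability at least $1-\eta/2$ for
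large $\ell$. This conditional law belongs to the convex hull of the rows
$\Pi_{\bv}(\cdot|u)$. Now suppose a distribution with entries at least
$\eta/2$ were outside the hull. Some function $f$, normalized so that
$\min f=0$ and $\max f=1$, would have a larger mean under this distribution
than anywhere on the hull. But the former mean is at most $1-\eta/2$, and the
hull contains a law with mean at least $1-\eta/2$. This proves (\ref{hull}).
Fix such an $\ell$.

Next we construct the rule of the second terminal when $V=v$. Let
$Y\sim p(x_2|v)$. For each value $y$, put $\nu_y(\cdot|u)=p(\cdot|u,v,y)$ if
$p(u,v)>0$, and $\nu_y(\cdot|u)=W(\cdot|u)$ otherwise. The short Markov
chains give $E\nu_Y=W$. Define
\begin{equation*}
e_y\triangleq\max_u\|\nu_y(\cdot|u)-W(\cdot|u)\|_1\le2,\qquad
\theta_y\triangleq\frac{e_y}{e_y+\eta/2},\qquad
\nu_y^+\triangleq\nu_y+\frac{\eta}{2e_y}(\nu_y-W)
\end{equation*}
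with $\nu_y^+=W$ if $e_y=0$. Then $\nu_y-W=\theta_y(\nu_y^+-W)$, and
$\nu_y^+$ is a channel with entries at least $\eta/2$. By (\ref{hull}),
$\nu_y^+=\sum_{\bv}\kappa_y(\bv)\Pi_{\bv}$ for some distribution $\kappa_y$.
Set
\begin{equation}
\lambda_y\triangleq P+\theta_y(\kappa_y-P)-E\big[\theta_Y(\kappa_Y-P)\big]
\end{equation}
Then $E\lambda_Y=P$ and $\sum_{\bv}\lambda_y(\bv)\Pi_{\bv}=\nu_y$.

It remains to check that $\lambda_y\ge0$. Let $p_{\min}$ be the least
positive value of $p(u,v)$, and let $P_{\min}>0$ be the least value of $P$.
By (\ref{cond}), $Ee_Y\le\epsilon/p_{\min}$. Since $1-\theta_y\ge\eta/5$ and
$\theta_y\le2e_y/\eta$,
\begin{equation*}
\lambda_y(\bv)\ge(1-\theta_y)P(\bv)-E\theta_Y
\ge\frac{\eta P_{\min}}5-\frac{2\epsilon}{\eta\,p_{\min}}=0
\qquad\text{for }\epsilon\triangleq\frac{\eta^2p_{\min}P_{\min}}{10}
\end{equation*}
On observing $(v,\bv)$, the second terminal outputs $y$ with probability
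$p(y|v)\lambda_y(\bv)/P(\bv)$. Given $(u,v)$, the two outputs then have law
$p(y|v)\nu_y(x|u)$, which is the prescribed test channel.
\end{proof}

Call a distortion measure \emph{separating} if no reconstruction letter has
distortion zero with two different source letters. Hamming distortion is an
example. We can now prove the main result.

\begin{Theo}\label{main}
For every finite source and all separating distortion measures, there is
$D_0>0$ such that, whenever $0<D_1,D_2\le D_0$,
\begin{equation}
\cR_{out,2}(\bD)=\cR_{out,1\cap3}(\bD)=\cR_{out,1}(\bD)
=\cG_1(\bD)\cap\cG_2(\bD)
\end{equation}
\end{Theo}
\begin{proof}
By Theorem~\ref{known} and (\ref{easy}), it suffices to show that every
$\bR\in\cG_1(\bD)\cap\cG_2(\bD)$ belongs to $\cR_{out,2}(\bD)$. If the
sources are independent, then $Y$ in (\ref{G1}) is independent of $U$, so
$R_1\ge I(U;\hat U)$. Thus $R_1$, and similarly $R_2$, is at least the
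corresponding point-to-point rate-distortion function, and
$\bR\in\cR^{(1)}(\bD)$. From now on let $\iota\triangleq I(U;V)>0$.

Fix a strictly positive channel $W$ from $\cU$ to $\cU$ whose output $X_1$
satisfies $H(U|X_1)\le\iota/4$, and put $\eta=\frac12\min W$. Fix a similar
channel for $V$. These choices, and the constants in the $O(\cdot)$ terms
below, do not depend on $\bD$ or $\bR$.

Let $\mathcal Z$ be the support of $p(u,v)$. Because the measures are
separating, any reconstructions with distortions at most $\bD$ determine an
estimate $T=T(\hat U,\hat V)\in\mathcal Z$ with $\Pr(T\ne(U,V))=O(D_0)$. For
small $D_0$, Fano's inequality and (\ref{G1}) give
\begin{equation*}
R_1+R_2\ge H(U,V)-\iota/2=H(U|V)+H(V|U)+\iota/2
\end{equation*}
Hence either $R_1\ge H(U|V)+\iota/4$ or
\begin{equation}\label{slack}
R_2\ge H(V|U)+\iota/4
\end{equation}
By symmetry, assume (\ref{slack}). Take $(Y,\hat U,\hat V)$ satisfying
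(\ref{G1}), and set $X_2=Y$.

Let $\Lambda$ be the $\mathcal Z\times\mathcal Z$ transition matrix from
$(U,V)$ to $T$. It differs from the identity by $O(D_0)$. Let $\bar W$ be the
matrix whose row $(u,v)$ is $W(\cdot|u)$, and put
\begin{equation}\label{garble}
K\triangleq\Lambda^{-1}\bar W=\bar W+O(D_0)
\end{equation}
The rows of $K$ sum to one, and its entries are at least $\eta$ for small
$D_0$. Generate $X_1$ from $T$ through $K$. Since $\Lambda K=\bar W$, we have
$p(x_1|u,v)=W(x_1|u)$, so the test channel of $(X_1,X_2)$ lies in
$\cS_{out,1}$. Moreover, $p(\cdot|u,v,x_2)$ is a mixture of rows of $K$. Its
entries are therefore at least $\eta$, and
\begin{equation*}
E\|p(\cdot|U,V,X_2)-W(\cdot|U)\|_1\le2\Pr(T\ne(U,V))+O(D_0)=O(D_0)
\end{equation*}
For small $D_0$, Lemma~\ref{suff} places this test channel in $\cS_{out,2}$.

Finally, apply Theorem~\ref{free} to $(X_1,X_2,\hat U,\hat V)$. As $X_1$ is
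generated from $(\hat U,\hat V)$,
\begin{align*}
I^+&=I(U,V;Y,\hat U,\hat V)\le R_1+R_2\\
I^+-I(V;X_2)&=I(U,V;\hat U,\hat V|Y)\le R_1\\
I^+-I(U;X_1)&\le H(U,V)-H(U)+\iota/4\le R_2
\end{align*}
where the last step is (\ref{slack}). Thus $\bR\in\cR_{out,2}(\bD)$.
\end{proof}

The simplified form of the Wagner--Anantharam bound considered in
\cite{KU11}, which has shared randomness but no hidden source, lies between
$\cR_{out,2}$ and $\cR_{out,1}$. It therefore coincides with them as well.

We next evaluate the common sum rate for Hamming distortion. Write $\sigma$,
$\sigma^{(n)}$, $\sigma_{out,2}$, etc., for the least value of $R_1+R_2$ in
the corresponding region at $\bD=(D,D)$. With $h$ the binary entropy
function, put
\begin{equation}
C_D\triangleq2h(D)+D\log\big((|\cU|-1)(|\cV|-1)\big),\qquad
R_c\triangleq H(U,V)-C_D
\end{equation}

\begin{Theo}\label{ham}
Let $U,V$ be dependent with $p(u,v)>0$ for all $u,v$, and let both distortion
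measures be Hamming. Let $\beta>1$ be such that
$\beta^{-1}\le p(u,v)/(p(u)p(v))\le\beta$ for all $u,v$. For all sufficiently
small $D>0$:
\begin{enumerate}
\item $\sigma_{out,2}=R_c$, which is the rate needed by one encoder observing
both sources;
\item $\sigma^{(n)}>R_c$ for every $n$ with $\beta^{2n}<(1-D)/D$;
\item $\sigma>R_c$.
\end{enumerate}
In particular, the $n$-letter bound is not tight, and no fixed $n$ gives
$\cR^{(n)}(\bD)=\cR_{out,2}(\bD)$ for all $\bD$.
\end{Theo}
\begin{proof}
Let $b(u,v|\hat u,\hat v)$ be the product of the two symmetric channels with
error probability $D$. For small $D$ the matrix $b$ is invertible, and
$\hat p\triangleq p\,b^{-1}$ is a positive distribution of
$(\hat U,\hat V)$. Suppose $(\hat U,\hat V)$ is a function of a variable $S$
and has distortions at most $D$. Then
$E[-\log b(U,V|\hat U,\hat V)]\le C_D$, so we have the Shannon lower bound
with its remainder:
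\begin{equation}\label{slb}
H(U,V|S)\le C_D-E\,\KL\big(P_{UV|S}\,\|\,b(\cdot|\hat U,\hat V)\big)
\end{equation}
The joint law $\hat p\,b$ gives $I(U,V;\hat U,\hat V)=R_c$. Thus $R_c$ is the
centralized rate, and $\sigma_{out,2}\ge R_c$.

1) Start from the law $\hat p\,b$. As in (\ref{garble}), generate from
$(\hat U,\hat V)$ a variable $Y$ with $U\to V\to Y$ and $H(V|Y)\le\iota/4$.
This shows that $\cG_1$ contains every $\bR\ge0$ with $R_1+R_2=R_c$ and
$R_1\ge H(U|V)+\iota/4$. The symmetric statement holds for $\cG_2$. Both
conditions can be met at once when $R_c\ge H(U,V)-\iota/2$, and
Theorem~\ref{main} completes the argument.

2) Suppose $\sigma^{(n)}=R_c$. Then there is a sequence of admissible choices
of $S=(X_1,X_2,Q)$ for which the divergence in (\ref{slb}) tends to zero. By
Pinsker's inequality, $P_{UV|S}-b(\cdot|\hat U,\hat V)\to0$ in probability.
Since $b$ is invertible, the law of $(\hat U,\hat V,U,V)$ tends to
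$\hat p\,b$.

Replacing the joint law of the $n$ source pairs by the product of its two
marginals changes any probability by a factor of at most $\beta^n$.
Therefore, whenever the denominators are positive,
\begin{equation*}
\frac{P(u,v|S)}{P(u',v|S)}\le\beta^{2n}\,\frac{P(u|X_1,Q)}{P(u'|X_1,Q)}
\end{equation*}
For $u=\hat U$ and $u'\ne\hat U$, the left side tends in probability to
$(|\cU|-1)(1-D)/D>\beta^{2n}$. So, with probability tending to one, $\hat U$
is the unique maximizer of $P(\cdot|X_1,Q)$. As $(X_1,Q)\to U\to V$, the
limit law satisfies $\hat U\to U\to V$. But $\hat p\,b$ also satisfies
$U\to\hat U\to V$ and is strictly positive. Hence $P(v|u)=P(v|\hat u)$ for
all $u,\hat u$, contradicting the dependence of the sources.

3) Consider a code of length $N$ with messages $F_1,F_2$ and distortions at
most $D+o(1)$. Put $S_i=(F_1,F_2,U^{i-1},V_{i+1}^N)$. Given
$(U^i,V_i^N)$, the remaining letters $U_{i+1}^N$ and $V^{i-1}$ are
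independent. It follows that the law of $(U_i,V_i)$ given $S_i$ has the form
$p(u,v)f(u)g(v)$.

The distributions of this form are those whose ratio to $p$ has rank one, so
they make up a compact set. None of the positive product distributions
$b(\cdot|\hat u,\hat v)$ belongs to this set, because $p$ is not a product.
Their divergences from it are thus at least some $\delta>0$. Averaging the
computation behind (\ref{slb}) over $i$ gives
\begin{equation*}
\sum_iH(U_i,V_i|S_i)\le N(C_D-\delta+o(1))
\end{equation*}
On the other hand, with $F=(F_1,F_2)$,
\begin{align*}
\sum_iH(U_i,V_i|S_i)&=\sum_i\big[H(U_i|S_i)+H(V_i|S_i,U_i)\big]
\ \overset{(a)}{\ge}\ H(U^N|F,V^N)+H(V^N|F,U^N)\\
&=2H(U^N,V^N|F)-H(U^N|F)-H(V^N|F)
\ \overset{(b)}{\ge}\ 2H(U^N,V^N|F)-N(C_D+o(1))
\end{align*}
where $(a)$ adds conditioning and uses the chain rule, and $(b)$ is Fano's
inequality. Hence $H(U^N,V^N|F)\le N(C_D-\delta/2+o(1))$, and
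$\sigma\ge R_c+\delta/2$.
\end{proof}

Part 3) also follows from part 2) with $n=1$ and the theorem of \cite{CSX}.
That theorem further shows that, in this regime, the full Wagner--Anantharam
bound is strictly tighter than the $n$-letter bound.

The logarithmic scale in part 2) is the natural one. In the proof of
Theorem~\ref{main}, the alphabets and the length $m$ of Lemma~\ref{suff} are
bounded independently of $D$, and the error in Lemma~\ref{psm} decays
exponentially. By (\ref{mix}), $\sigma^{(n)}\le R_c+Ce^{-cn}/D$ for constants
$C,c>0$. Thus $O(\log(1/D))$ letters bring the sum rate within any fixed
power of $D$ of $R_c$.

\section{A Source That Separates the Bounds}\label{sep}
We now show that the restrictions of \cite{KU06} can remove rate pairs. The
same example shows that $D_0$ in Theorem~\ref{main} must depend on the
source, even for binary alphabets.

Fix $0<D\le0.1$, and put $\nu\triangleq D(1-D)$ and $\pi\triangleq2\nu$. Let
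$U$ and $V$ be Bernoulli$(\pi)$, with
\begin{equation}\label{src}
p(u,v)=p(u)p(v)\big(1+\rho\,\phi(u)\phi(v)\big),\qquad
\phi(u)\triangleq\frac{u-\pi}{\sqrt{\pi(1-\pi)}}
\end{equation}
For small $\rho>0$ this is a positive distribution with maximal correlation
$\rho$. Both distortion measures are Hamming. Let
$R_0\triangleq2(h(\pi)-h(D))$, the sum rate of separate coding.

\begin{Theo}\label{strict}
There are constants $\gamma_1>\gamma_3>\gamma_2>0$, depending only on $D$,
such that as $\rho\downarrow0$,
\begin{align*}
\sigma_{out,1}&=R_0-\tfrac12\gamma_1\rho^2+O(\rho^3)\\
\sigma_{out,1\cap3}&=R_0-\tfrac12\gamma_3\rho^2+O(\rho^3)\\
\sigma_{out,2}&\ge R_0-\tfrac12\gamma_2\rho^2-O(\rho^3)
\end{align*}
Hence, for the source (\ref{src}) with sufficiently small $\rho>0$ and
$\bD=(D,D)$,
\begin{equation}
\cR_{out,2}(\bD)\subsetneq\cR_{out,1\cap3}(\bD)\subsetneq\cR_{out,1}(\bD)
\end{equation}
\end{Theo}
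\begin{proof}
All $O(\cdot)$ constants depend only on $D$. In the notation (\ref{Is}), the
least sum rate allowed by a given choice of auxiliaries is
$\max(I,\,2I-I_1-I_2)$.

\emph{Step 1: a quadratic form.} The optimal point-to-point test channel has
$\hat U\sim$ Bernoulli$(D)$ and a binary symmetric backward channel
$b(u|\hat u)$ with crossover probability $D$. Let
$w_u=\Pr(\hat U=1|U=u)$ for this channel, $s_u=w_u(1-w_u)$, and
$\bar s=Es_U$. Direct calculation gives
\begin{equation*}
w_1=\tfrac12,\quad s_1=\tfrac14,\quad s_0=\frac{\nu^2}{(1-2\nu)^2},\quad
\bar s=\sqrt{s_0s_1}=\frac{\nu}{2(1-2\nu)}<\nu,\quad\Var(w_U)=\nu-\bar s
\end{equation*}

Consider a binary test channel in $\cS_{out,1}$ with conditional means
$w_u+O(\rho)$ and $w_v+O(\rho)$, and with $\Cov(X_1,X_2|u,v)=\rho c_{uv}$ for
bounded $c$. Then $\Cov(X_1,X_2)=\rho(\nu-\bar s+\bar c)+O(\rho^2)$, where
$\bar c=\sum p(u)p(v)c_{uv}$. Two bits with covariance $C$ and variances
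$s,s'$ bounded away from zero have mutual information $C^2/(2ss')+O(|C|^3)$.
Therefore
\begin{align}
I(U,V;X_1,X_2)-I(U;X_1)-I(V;X_2)&=I(X_1;X_2|U,V)-I(X_1;X_2)
=-\tfrac12\rho^2\,\Gamma(c)+O(\rho^3)\label{exp}\\
\Gamma(c)&\triangleq\frac{(\nu-\bar s+\bar c)^2}{\nu^2}
-\sum_{u,v}p(u)p(v)\frac{c_{uv}^2}{s_us_v}\nonumber
\end{align}

By Cauchy--Schwarz, $\bar c^2\le\bar s^2\sum p(u)p(v)c_{uv}^2/(s_us_v)$.
Since $\bar s<\nu$, the function $\Gamma$ is strictly concave. Its maximizer
is $c_{uv}=k_*s_us_v$ with $k_*=1/(\nu+\bar s)$. The $(1,1)$ entry of this
maximizer is
\begin{equation*}
t_*=\frac{k_*}{16}>\frac1{32\nu}>\frac14
\end{equation*}
Let $\gamma(t)\triangleq\max\{\Gamma(c):c_{11}=t\}$. This is a quadratic,
strictly increasing for $t\le t_*$, with $\gamma(0)\ge\Gamma(0)>0$. The
maximum defining $\gamma(t)$ is attained at $c_{uv}=k(t)s_us_v$ for
$(u,v)\ne(1,1)$, where
\begin{equation*}
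k(t)=\frac{\nu-\bar s+\pi^2t}{\nu^2-\bar s^2+\pi^2/16},\qquad
0<k(\tfrac14)<k(t_*)=k_*
\end{equation*}
We set $\gamma_1=\gamma(t_*)$ and $\gamma_3=\gamma(1/4)$.

\emph{Step 2: upper bounds.} Use the binary test channel with conditional
means exactly $w_u,w_v$ and covariances $\rho c_{uv}$, and let $\hat U=X_1$,
$\hat V=X_2$. For small $\rho$ this is a valid channel in $\cS_{out,1}$, with
distortions $D$ and $I_1=I_2=R_0/2$. If $\Gamma(c)>0$, then (\ref{exp}) gives
$I<I_1+I_2$, so the sum rate is $I=R_0-\frac12\rho^2\Gamma(c)+O(\rho^3)$. The
unconstrained maximizer gives the upper bound on $\sigma_{out,1}$.

For the maximizer with $c_{11}=1/4$, the conditional correlation
$\rho c_{uv}/\sqrt{s_us_v}$ equals $\rho$ at $(1,1)$. Elsewhere it is positive
and at most $\rho k_*\bar s<\rho$. By Lemma~\ref{one} this channel lies in
$\cS_{out,1\cap3}$, which gives the upper bound on $\sigma_{out,1\cap3}$.

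\emph{Step 3: good auxiliaries are nearly binary.} Take any $Q$, test
channels in $\cS_{out,1}$, and reconstructions with distortions at most $D$.
For the lower bounds we may assume $\max(I,2I-I_1-I_2)\le R_0$. Put
$S=(X_1,X_2,Q)$, and note that $\iota=I(U;V)\le\rho^2$, since mutual
information is at most the $\chi^2$ divergence. We have
\begin{equation*}
I\ge I(U;S)+I(V;S)-\iota,\qquad
I(U;S)\ge\tfrac12R_0+E\,\KL\big(P_{U|S}\|b(\cdot|\hat U)\big)
\end{equation*}
and similarly for $V$. Together with $I\le R_0$, these give $I\ge R_0-\iota$
and $E\,\KL(P_{U|S}\|b(\cdot|\hat U))\le\iota$. Moreover,
\begin{equation*}
[I(U;S)-I_1]+[I(V;S)-I_2]\le\iota+I-I_1-I_2\le\iota+R_0-I\le2\iota
\end{equation*}
Both brackets are nonnegative, and the first equals
$E\,\KL(P_{U|S}\|P_{U|X_1,Q})$.

Let $\alpha=\Pr(U=1|X_1,Q)$. Two applications of Pinsker's inequality give
$\|\alpha-b(1|\hat U)\|_2=O(\rho)$. Define $\tilde U=\mathbf 1\{\alpha>1/2\}$,
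a function of $(X_1,Q)$. Since $b(1|\tilde U)$ is the point of $\{D,1-D\}$
nearest to $\alpha$,
\begin{equation}\label{round}
\Pr(\tilde U\ne\hat U)=O(\rho^2),\qquad\|\alpha-b(1|\tilde U)\|_2=O(\rho)
\end{equation}
Now $E[\alpha|Q]=\pi=D+(1-2D)D$, so $\Pr(\tilde U=1|Q)=D+O(\rho)$ in $L^2$.
Also $\Pr(U=1,\tilde U=1|Q)=E[\alpha\tilde U|Q]=(1-D)D+O(\rho)$ in $L^2$. It
follows that $\Pr(\tilde U=1|u,Q)=w_u+O(\rho)$ in $L^2$.

Define $\tilde V$ from $(X_2,Q)$ in the same way. The channel from $(U,V)$ to
$(\tilde U,\tilde V)$ lies in $\cS_{out,1}$, and the law of total covariance
gives
\begin{equation}\label{cov}
\rho c_{uv}\triangleq\Cov(\tilde U,\tilde V|u,v)
=E\,\Cov(\tilde U,\tilde V|u,v,Q)+O(\rho^2)
\end{equation}

\emph{Step 4: a lower bound in terms of $c$.} For a law $P$ of
$(U,V,\hat U,\hat V)$, let
$\Delta(P)\triangleq\KL(P\,\|\,P_{\hat U\hat V}\,(b\otimes b))$. For the
actual law $P$, the Shannon lower bound gives
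\begin{equation}\label{Del}
I\ge I(U,V;\hat U,\hat V)\ge R_0-\iota+\Delta(P)
\end{equation}
so $\Delta(P)\le\rho^2$. Let $P_0$ be the law of two independent copies of
the optimal point-to-point pair. Pinsker's inequality and the invertibility
of $b\otimes b$ give $P=P_0+O(\rho)$. By (\ref{round}), the law $\tilde P$ of
$(U,V,\tilde U,\tilde V)$ equals $P+O(\rho^2)$. In particular, $c$ is
bounded.

The function $\Delta$ is smooth near the positive distribution $P_0$ and has
its minimum there. Its gradient along the simplex is therefore $O(\rho)$
between $P$ and $\tilde P$, and $\Delta(P)=\Delta(\tilde P)+O(\rho^3)$.
Cross entropy is at least entropy, so
\begin{align*}
\Delta(\tilde P)&\ge H(U|\tilde U)+H(V|\tilde V)-H(U,V|\tilde U,\tilde V)\\
&=\iota+I(U,V;\tilde U,\tilde V)-I(U;\tilde U)-I(V;\tilde V)
\end{align*}
Combining this with (\ref{exp}) and (\ref{Del}),
\begin{equation}\label{lower}
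I\ge R_0-\tfrac12\rho^2\,\Gamma(c)-O(\rho^3)
\ge R_0-\tfrac12\rho^2\,\gamma(c_{11})-O(\rho^3)
\end{equation}
Since $\gamma\le\gamma_1$, this proves the lower bound on $\sigma_{out,1}$.
For test channels in $\cS_{out,1\cap3}$, we have
$\Cov(\tilde U,\tilde V|1,1,Q)\le\rho/4$, because a bit has variance at most
$1/4$. Then (\ref{cov}) gives $c_{11}\le1/4+O(\rho)$, and (\ref{lower})
proves the lower bound on $\sigma_{out,1\cap3}$.

\emph{Step 5: the $n$-letter chain.} Let $\theta$ be the supremum of
$(E|L|)^2$ over all finite sums $L=\sum_ia_i\phi(U_i)$ with $\sum_ia_i^2=1$.
A standard moment argument shows that $\theta<1$. Indeed,
$\pi(1-\pi)<1/6$ gives $E\phi(U)^4=1/(\pi(1-\pi))-3>3$, and hence
$EL^4\ge3$. By Cauchy--Schwarz,
\begin{equation*}
4\le\big(E(L^2-1)^2\big)^2\le E(|L|-1)^2\ E(|L|+1)^6
=(2-2E|L|)\,E(|L|+1)^6
\end{equation*}
The last factor is bounded uniformly in $L$ by Hoeffding's inequality, so
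$E|L|$ is bounded away from one.

Now let the test channels lie in $\cS_{out,2}$, and condition on $U_1=V_1=1$
and on the value of $Q$. Given the remaining letters, $\tilde U$ and
$\tilde V$ are independent, with means $f(U_2^n)$ and $g(V_2^n)$ in $[0,1]$.
Expand $f$ and $g$ in the orthonormal bases $\prod_{i\in A}\phi(U_i)$ and
$\prod_{i\in A}\phi(V_i)$, with coefficients $f_A$ and $g_A$. For a suitable
$L$ as above,
\begin{equation*}
\Big(\sum_{|A|=1}f_A^2\Big)^{1/2}=E\big[(f-\tfrac12)L\big]
\le\tfrac12\sqrt\theta
\end{equation*}
and likewise for $g$. Therefore
\begin{equation*}
\Cov(\tilde U,\tilde V|1,1,Q)=\sum_{A\ne\emptyset}\rho^{|A|}f_Ag_A
\le\frac{\theta\rho}4+\frac{\rho^2}4
\end{equation*}
uniformly in $n$. By (\ref{cov}), $c_{11}\le\theta/4+O(\rho)$. Then
(\ref{lower}) proves the lower bound on $\sigma_{out,2}$, with
$\gamma_2=\gamma(\theta/4)<\gamma_3$.
\end{proof}

For $D=0.1$, the formulas of Step 1 give $\gamma_1\approx0.242$ and
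$\gamma_3\approx0.230$. The spectral condition that is active in this example
is the one conditioned on the rare pair $(u,v)=(1,1)$.

\section{Conclusion}
We studied the effect of the test channel restrictions of Kang and Ulukus on
the resulting rate regions. For dependent sources, the unused letters of the
$n$-letter Markov chain let the auxiliary variables convey any jointly
generated reconstruction while disclosing nothing else. This makes the
$n$-letter bound computable at positive distortions. For separating
distortion measures, it also reduces the bound at small positive distortions
to the Tung--Housewright outer bound, which there is the intersection of two
single-letter regions. The restrictions are nevertheless effective in other
regimes: for weakly dependent biased bits, the Tung--Housewright, spectral
and $n$-letter bounds have three different sum rates.

\end{document}
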